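# Rare Events under Maximum Entropy: Default Reasoning and Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy reasoning selects one joint distribution from a set of probabilistic rules. We study how hard it is to condition this distribution on rare events. A default is a rule whose exception probability is bounded by a tolerance that tends to zero. If any number of tolerances is allowed, and defaults may share them, then entailment from consistent propositional defaults is Turing equivalent to the first-order theory of the real exponential field. It is therefore decidable exactly if Tarski's exponential function problem has a positive answer. With a single tolerance, as proposed by Goldszmidt, Morris and Pearl, entailment is $\mathrm P^{\#\mathrm P}$-hard and at least as hard as finding the sign of a constant built from arithmetic, exp and log. For rules with fixed rational probabilities we compute conditional probabilities to arbitrary precision in polynomial time with a $\#\mathrm P$ oracle, however small the positive probability of the evidence. Conversely, distinguishing answers above 0.99 from answers below 0.01 is $\mathrm P^{\#\mathrm P}$-hard.

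## 1 INTRODUCTION

A set of probabilistic rules seldom determines a joint distribution, and the maximum entropy principle is a standard way to select one. The questions put to this distribution often involve improbable evidence, such as an unusual combination of symptoms. [Paaß 92] pointed out that a finite synthetic sample cannot answer such questions. His MESA-algorithm was designed to reach arbitrary precision with little storage, and he listed default reasoning among its extensions.

Default reasoning is the extreme case of rare evidence. [Goldszmidt et al. 93] read "if $B$ then normally $D$" as $p(D\mid B)\ge 1-\epsilon$, maximize the entropy, and let $\epsilon$ tend to zero. The random worlds method [Grove et al. 94, Bacchus et al. 96] reaches the same distribution by counting samples, and lets different defaults use the same or different tolerances.

The known algorithms describe probabilities by powers of $\epsilon$. They cover *minimal core* bases, in which each default can be violated alone [Goldszmidt et al. 93], and bases satisfying a robustness condition [Bourne & Parsons 99]. In these cases entailment is $\mathrm P^{\mathrm{NP}}$-complete [Eiter & Lukasiewicz 00]. We know of no decision procedure for arbitrary consistent bases.

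For numerical rules, approximate inference is NP-hard [Paris 94], and so is the recovery of parameters from marginals [Bresler et al. 14, Montanari 15]. With a counting oracle the maximum entropy distribution can be approximated in total variation [Singh & Vishnoi 14, Straszak & Vishnoi 19]. This guarantee does not cover evidence whose probability is smaller than the error.

In this paper we show that a decision procedure for propositional defaults with several, possibly shared, tolerances exists if and only if the theory of the reals with exponentiation is decidable. To our knowledge this question of Tarski is open. With one tolerance, a procedure would still have to count satisfying assignments and recognize identities between exp-log constants. For numerical rules we obtain matching upper and lower bounds.

The lower bounds use the Lagrange multipliers as registers. A very improbable group of worlds can read the multipliers fixed by more probable worlds while hardly disturbing them, so a sequence of ever rarer groups can carry out a computation. The functions exp and log come from a factor that tends to 1 and is discarded when only powers of $\epsilon$ are kept.

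Section 2 fixes the notation and section 3 states the theorems. Sections 4 and 5 explain how defaults compute. Section 6 gives the algorithm for numerical rules, and section 7 summarizes. The proofs are collected in the appendix.

## 2 NOTATION AND DECISION PROBLEMS

Let $x_1,\dots,x_k$ be binary variables and $\mathcal X=\{0,1\}^k$ the set of *worlds*. Propositions are given as Boolean formulas and identified with subsets of $\mathcal X$. *Numerical rules* have the form

$$p(D^j\mid B^j)=t^j\qquad j=1,\dots,s\qquad(1)$$

with rational $t^j$ written in binary. They are read as $p(D^j\wedge B^j)=t^jp(B^j)$. If they are feasible, $p^*$ denotes the solution of maximum entropy.

A *default* $r$ is an expression $B_r\to D_r$. A world *verifies* it if it lies in $V_r:=B_r\wedge D_r$, *falsifies* it if it lies in $F_r:=B_r\wedge\neg D_r$, and is *neutral* otherwise. Any disjoint propositions $F,V$ define a default $(F;V)$, namely $F\vee V\to V$.

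A *base* is a finite list of defaults, each labelled with one of the *tolerances* $\epsilon_0,\dots,\epsilon_g$. Put $\delta_j:=\epsilon_j/(1-\epsilon_j)$, and write $\epsilon_r,\delta_r$ for the values belonging to default $r$. The constraint $p(D_r\mid B_r)\ge1-\epsilon_r$ then reads

$$p(F_r)\le\delta_r\,p(V_r).\qquad(2)$$

A base is *consistent* if its defaults can be numbered so that each has a verifying world that falsifies only earlier defaults. This is the usual criterion [Pearl 90].

For a consistent base, (2) has a strictly positive solution. To see this, give a world the weight $\theta^m$, where $\theta$ is small and $m$ is the largest number of a default it falsifies (0 if there is none). As the entropy has infinite slope at zero, the maximum entropy solution $p_\epsilon$ is strictly positive too. For satisfiable $B$, the base *entails* $B\to D$ if

$$p_\epsilon(D\mid B)\to1\quad\text{as }(\epsilon_0,\dots,\epsilon_g)\to0.\qquad(3)$$

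For $g=0$ this is the definition of [Goldszmidt et al. 93]. For general $g$ it is the propositional case of random worlds.

Let $T_{\exp}$ be the set of true first-order sentences about $(\mathbb R,+,\cdot,<,0,1,\exp)$. We use two results of [Macintyre & Wilkie 96]:

- **(MW1)** $T_{\exp}$ is axiomatized by a recursive set of sentences together with its existential sentences. This holds unconditionally.
- **(MW2)** If Schanuel's conjecture is true, then $T_{\exp}$ is decidable.

An *exp-log program* is a straight-line program that starts from 1 and applies $+,-,\times,\div,\exp,\log$. It is *well defined* if it never divides by zero and takes logarithms only of positive numbers. The known zero tests for such constants rely on Schanuel's conjecture for termination [Richardson 97].

## 3 THE COMPLEXITY OF RARE EVENTS

**Theorem 1 (Several tolerances)**
Entailment from consistent bases, with any number of possibly shared tolerances, is Turing equivalent to $T_{\exp}$. In particular it is decidable if and only if $T_{\exp}$ is, and it is decidable under Schanuel's conjecture.

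The upper bound also applies to a single tolerance. For this case we have the following lower bounds.

**Theorem 2 (One tolerance)**
For consistent bases with a single tolerance $\epsilon$ the following statements hold.

(a) Entailment is $\mathrm P^{\#\mathrm P}$-hard under polynomial-time many-one reductions.

(b) From a well defined exp-log program with value $c$ one can construct in polynomial time a base and a query that is entailed if and only if $c\le0$. If $0<c<1$, one can also construct a base and a query with $p_\epsilon(D\mid B)\to c$.

(c) For every $m\ge1$ there are a base and a query with $p_\epsilon(D\mid B)\sim1/\log^{(m)}(1/\epsilon)$, where $\log^{(m)}$ is the $m$-fold iterated logarithm.

Thus a base that contains no numbers can yield the degree of belief $1/e$ or $\log\log3$. Applied to $c^2$, part (b) turns any decision procedure for entailment into a zero test for exp-log constants. Part (c) shows that powers of $\epsilon$ do not describe general bases.

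**Theorem 3 (Numerical rules)**

(a) Given rules (1), a proposition $B$ and $N$ in unary, a polynomial-time algorithm with a $\#\mathrm P$ oracle decides whether the rules are feasible and $p^*(B)>0$. If so, it computes $\log p^*(B)$ with error at most $2^{-N}$.

(b) It is $\mathrm P^{\#\mathrm P}$-hard to distinguish $p^*(D\mid B)>0.99$ from $p^*(D\mid B)<0.01$. This holds for feasible rules with $p^*(B)>0$, where each rule involves at most three variables and has $t^j\in\{1/2,1\}$.

Part (a) gives all conditional probabilities to arbitrary precision, and in particular needs only polynomial storage.

Part (b) separates rules from networks with given parameters. For such a network, conditional probabilities can be approximated in randomized polynomial time with an NP oracle, whatever the evidence [Stockmeyer 85]. For maximum entropy inference this would collapse the polynomial hierarchy [Toda 91].

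## 4 MULTIPLIERS, REGISTERS AND LAYERS

The constraints (2) are linear and $p_\epsilon$ is strictly positive. Hence there are Kuhn–Tucker *multipliers* $y_r\in(0,1]$ such that $p_\epsilon$ is proportional to the weights

$$w(\xi)=\prod_{r:\,\xi\in F_r}y_r\prod_{r:\,\xi\in V_r}y_r^{-\delta_r}\qquad(4)$$

and

$$w(F_r)\le\delta_r\,w(V_r),\quad\text{with equality if }y_r<1.\qquad(5)$$

We fix any such multipliers. Call a base *orderly* if its defaults can be numbered so that each has a verifying world that falsifies only earlier defaults with the same tolerance. Orderly bases are consistent.

**Lemma 4 (Bounds on the multipliers)**
For an orderly base there is a $\delta^*>0$ such that, whenever all $\delta_r\le\delta^*$,

$$\prod_r y_r^{-\delta_r}\le e,\qquad \log(1/y_r)=O(\log(1/\delta_r)).$$

We may take $\delta^*<2^{-k}/e$. In the constructions $\epsilon$ and $\delta$ stand for $\epsilon_0$ and $\delta_0$. Asymptotic statements refer to an arbitrary sequence of tolerance vectors with $\delta\to0$ and all $\delta_j\le\delta^*$. Constants may depend on the base and the sequence, and inequalities are meant to hold eventually.

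A *pattern* assigns to some defaults a status $\mathsf F$, $\mathsf V$ or $\mathsf N$. Its *factor* is the product of the corresponding numbers $y_r$, $y_r^{-\delta_r}$ or $1$. A *register* $R=(R^1,R^0)$ is a pair of patterns on the same defaults. Its *value* is the factor of $R^1$ divided by the factor of $R^0$. For example,

$$(\mathsf F,\mathsf V)_r,\quad(\mathsf N,\mathsf V)_r,\quad(\mathsf F,\mathsf N)_r\qquad\text{have values}\qquad y_r^{1+\delta_r},\quad y_r^{\delta_r},\quad y_r.$$

Exchanging the patterns inverts the value. Joining registers on disjoint sets of defaults multiplies the values.

Our bases are built from disjoint sets of worlds called *layers*.

1. Layer 0 owns a number of defaults. It contains one falsifying and one verifying world for each of them, neutral for all other defaults. Those with tolerance $\epsilon_0$ are *clocks*, and some clocks are reserved as *depth clocks*. For every other tolerance there is one default, called an *input*. An input is used only through its register $(\mathsf F,\mathsf V)$, which is never inverted.

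2. Layer $i\ge1$ owns at most four new defaults, all with tolerance $\epsilon_0$. It *reads* registers $R_1,\dots,R_m$ on pairwise disjoint sets of earlier defaults, none of them a depth clock.

3. A world of layer $i$ consists of a class name, bits $z_1,\dots,z_m$ and possibly auxiliary bits. It has the patterns $R_1^{z_1},\dots,R_m^{z_m}$. Its status for the defaults owned by the layer depends only on its class. It falsifies the first $d_i$ depth clocks and is neutral for everything else. Here
$$d_i:=i\,(5s_0+6),$$
where $s_0$ is the number of defaults other than depth clocks.

The worlds are encoded injectively by binary variables. Assignments that encode no world are neutral for all defaults. If the classes are described by formulas, the base can be written down in time polynomial in the length of these descriptions and the number of layers.

Let $u_j$ be the value of $R_j$. The *mass* of a class is the sum of $\prod_ju_j^{z_j}$ over its worlds. Thus masses can be arbitrary multilinear polynomials in the $u_j$ with nonnegative integer coefficients. By (4) the weight of a class is

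$$\Gamma_i\times\text{mass}\times\text{factors of the layer's own defaults},\qquad(6)$$

where $\Gamma_i$ is the product of the $d_i$ depth multipliers and the factors of $R_1^0,\dots,R_m^0$.

The last layer is the *query layer*. It owns no defaults and has two classes, with masses $a$ and $b$. If $B$ is the whole layer and $D$ its first class, then

$$p_\epsilon(D\mid B)=a/(a+b).\qquad(7)$$

**Lemma 5 (Separation of layers)**
In an orderly layered base, every default of layer 0 satisfies

$$y_r^{1+\delta_r}=\delta_r(1+O(\delta^5)).\qquad(8)$$

If the defaults owned by layers $1,\dots,i-1$ have multipliers at least $\delta^5$, then the layers after layer $i$ have total weight $O(\delta^6\Gamma_i)$.

Consequently, after division by $\Gamma_i$, conditions (5) for the defaults of layer $i$ hold within that layer up to an additive error $O(\delta^6)$.

## 5 COMPUTING WITH DEFAULTS

Let $\tilde\delta=\delta(1+O(\delta^5))$ denote the value of the register $(\mathsf F,\mathsf V)$ of a clock. A fresh clock is taken for each use. We need three kinds of layers, which we call *gates*.

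| Gate | Masses of the classes $C_1,C_2,\dots$ | Defaults |
|---|---|---|
| Quotient | $a,\ b$ | $r=(C_1;C_2)$ |
| Exponential | $1,\ 1+\tilde\delta u,\ 1$ | $r=(C_1;C_2)$, $r'=(C_1;C_3)$ |
| Subtraction | $1,\ 1,\ u,\ u,\ \tilde\delta^{-2},\ 1$ | $r_1=(C_2;C_1)$, $r_2=(C_4;C_3)$, $r'=(C_5;C_2)$, $r=(C_5\cup C_6;C_4)$ |

Number the defaults by layers, and within a gate as listed. The base is then orderly, provided that each verifying class contains a world that falsifies no input.

**Lemma 6 (Gates)**
Consider an orderly base in which every gate satisfies its hypothesis below. Then all multipliers owned by gates are at least $\delta^5$, and the gates provide the following registers.

(Q) If $a,b\ge\delta^2$ and $\delta^{1/2}\le b/a\le\delta^{-1/2}$, the quotient gate provides the values $(b/a)(1+O(\delta^3))$ and $(b/a)^\epsilon(1+O(\delta^3))$.

(E) If $u=O(1)$, the exponential gate provides the value $e^u(1+o(1))$.

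(S) If $u$ lies between two positive constants, the subtraction gate provides the value $\max(u-1,0)+o(\delta)$.

The exponential gate shows why leading orders do not suffice. Its two defaults have the same exception, so the leading order fixes only the product of their multipliers. The ratio is decided by the factors $y^{-\delta}$ and is close to $(1+\delta u)^{1/\delta}$.

## 6 ALGORITHM FOR NUMERICAL RULES

Nonzero probabilities can be doubly exponentially small. For example, take $k=3$, $\delta=2^{-n}$ and the rules

$$p(\xi_1)+p(\xi_2)=\delta p(\xi_3),\qquad p(\xi_1)=\delta\,(p(\xi_4)+p(\xi_5)).$$

The five weights are $yy',y,y^{-\delta},y'^{-\delta},y'^{-\delta}$ for some $y,y'>0$, and the other worlds have weight 1. The rules give $y/y'\le2^{-1/\delta}$ and $yy'^{1+\delta}=2\delta$. Hence $p^*(\xi_2)\le y\le2^{-1/(2\delta)}$.

An approximate optimum of the dual program need not resolve such worlds. We therefore treat one scale at a time, in the spirit of the layered least squares method of [Vavasis & Ye 96].

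After clearing denominators, (1) reads $\sum_\xi p(\xi)f(\xi)=0$ with integer vectors $f(\xi)$. Let $\eta$ be a precision parameter.

I.) Find a point $a$ in the relative interior of the cone $\{a\mid a\cdot f(\xi)\ge0\text{ for all }\xi\}$. Put $S:=\{\xi\mid a\cdot f(\xi)=0\}$. If $S$ is empty, report infeasibility.

II.) Delete dependent coordinates of $f$ until the vectors $f(\xi)$, $\xi\in S$, span their space $\mathbb R^d$. For $U\subseteq S$ write $Z_U(\lambda):=\sum_{\xi\in U}e^{\lambda\cdot f(\xi)}$. Put $A_0:=\mathbb R^d$, and perform steps III and IV for $i=0,\dots,d-1$.

III.) Let $S_i$ consist of the $\xi\in S$ with $f(\xi)$ outside the span of $f(\xi_1),\dots,f(\xi_i)$. Find $\tilde\lambda\in A_i$ that minimizes $\log Z_{S_i}$ on $A_i$ up to an error $\eta$.

IV.) Choose $\xi_{i+1}\in S_i$ maximizing $\tilde\lambda\cdot f(\xi)$, and round the maximum to a multiple $c_{i+1}$ of $\eta$. Put $A_{i+1}:=\{\lambda\in A_i\mid\lambda\cdot f(\xi_{i+1})=c_{i+1}\}$.

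V.) If $S\cap B$ is empty, report $p^*(B)=0$. Otherwise return $\log Z_{S\cap B}-\log Z_S$ at the single point of $A_d$.

The worlds dropped in step III have constant weight on $A_i$. Removing them leaves the minimizer unchanged and exposes the next scale. We show in the appendix that polynomially many bits of $\eta$ suffice.

## 7 SUMMARY

For numerical rules, conditioning the maximum entropy distribution on rare evidence has the complexity of exact counting, even if only a crude answer is wanted. In the limit of default reasoning the multipliers can also evaluate exp and log. Additional tolerances act as real variables, and entailment becomes equivalent to the theory of the real exponential field.

The reduction in Theorem 1 uses an unbounded number of tolerances, one of which is shared by most defaults. It says nothing about bases in which all tolerances differ. For a single tolerance we have placed entailment between the exp-log sign problem and $T_{\exp}$. Whether it is equivalent to either remains open.

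## 8 APPENDIX

**Proof of Lemma 4**

Let there be $s$ defaults. Put $\lambda_r:=\log(1/y_r)$ and $\Theta:=\sum_r\delta_r\lambda_r$. Let $\Lambda_r$ be the sum of the $\lambda$-values of the defaults that precede $r$ and have the same tolerance.

By (4) and orderliness, $w(F_r)\le2^ke^{\Theta-\lambda_r}$ and $w(V_r)\ge e^{-\Lambda_r}$. If $\lambda_r>0$, then (5) is an equality, so

$$\lambda_r\le\Lambda_r+\log(2^k/\delta_r)+\Theta.$$

This also holds if $\lambda_r=0$. Induction gives $\lambda_r\le2^s(\log(2^k/\delta_r)+\Theta)$. Multiply by $\delta_r$ and sum over $r$. For small $\delta^*$ the result is $\Theta\le\frac12+\frac12\Theta$. Hence $\Theta\le1$, and both claims follow. ∎

**Proof of Lemma 5**

By Lemma 4 every world has weight at most $e$. For a default $r$ of layer 0, (5) gives $y_r\le w(F_r)\le2^ke\,\delta_r<1$. So (5) is an equality, and every clock has multiplier $O(\delta)$.

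A world of a later layer falsifies at least five depth clocks other than $r$. Therefore

$$w(F_r)=y_r(1+O(\delta^5)),\qquad w(V_r)=y_r^{-\delta_r}(1+O(\delta^5)),$$

which proves (8). In particular $y_r\sim\delta$ for clocks.

The patterns $R_j^0$ of layer $i$ involve at most $s_0$ defaults. Each contributes a factor at least $\delta^5$, because inputs occur in them only with status $\mathsf V$. Thus $\Gamma_i\ge\frac12\delta^{d_i+5s_0}$. The later layers have weight $O(\delta^{d_{i+1}})$, and $d_{i+1}=d_i+5s_0+6$. ∎

**Proof of Lemma 6**

We use induction on the layer, so that Lemma 5 applies. Weights are divided by $\Gamma_i$, and $y,y',y_1,y_2$ denote the multipliers of $r,r',r_1,r_2$. By Lemma 4 the $\delta$-th power of each tends to 1.

(Q) Condition (5) reads

$$ya\le\delta y^{-\delta}b+O(\delta^6)=\delta y^{-\delta}b\,(1+O(\delta^3)).$$

Since $\delta b/a\to0$, we have $y<1$, and equality holds. Hence

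$$y^{1+\delta}=(\delta b/a)(1+O(\delta^3)),\qquad y^\delta=(\delta b/a)^\epsilon(1+O(\delta^3)),$$

where we used $\delta/(1+\delta)=\epsilon$. Dividing the registers $(\mathsf F,\mathsf V)_r$ and $(\mathsf N,\mathsf V)_r$ by the corresponding registers of a fresh clock gives the two outputs. Moreover $y\ge\delta^2$.

(E) The conditions are

$$yy'\le\delta y^{-\delta}(1+\tilde\delta u)+O(\delta^6),\qquad yy'\le\delta y'^{-\delta}+O(\delta^6).\qquad(9)$$

They force one multiplier below 1. The corresponding condition is an equality, so $yy'\sim\delta$. In particular $y,y'\ge\delta^2$.

Suppose $y=1$. Then $y'\sim\delta$ and the second condition is an equality, so the first gives $y'^{-\delta}\le1+O(\delta)$. This contradicts $y'^{-\delta}\ge1+\delta\log(1/y')$. In the same way $y'=1$ would give $y\sim\delta$ and $y^{-\delta}\le1+O(\delta^5)$, which is impossible.

Hence both conditions (9) are equalities, and

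$$(y/y')^\delta=(1+\tilde\delta u)(1+O(\delta^5)).$$

It follows that $\log(y/y')=u+O(\delta)$. The output is $(\mathsf F,\mathsf N)_r$ divided by $(\mathsf F,\mathsf N)_{r'}$.

(S) Write $W_j$ for the weight of $C_j$. No later layer reads $r_1$, so its condition is exactly $y_1y'^{-\delta}\le\delta y_1^{-\delta}$. This forces $y_1<1$ and hence $y_1^{1+\delta}=\delta y'^{\delta}$. By Lemma 4,

$$W_2=\delta y_1^{-\delta}=\delta^{1-\epsilon}y'^{-\delta\epsilon}=\delta^{1-\epsilon}(1+o(\delta)).$$

Likewise $W_4=\delta^{1-\epsilon}u(1+o(\delta))$, and $y_1\sim y_2\sim\delta$. With $\kappa:=\delta^{2-\epsilon}$ the conditions for $r'$ and $r$ become

$$W_5\le\kappa(1+o(\delta)),\qquad W_5+W_6\le\kappa u(1+o(\delta)).\qquad(10)$$

Here $W_5=\tilde\delta^{-2}yy'$ and $W_6=y$. The second condition forces $y<1$ and is therefore an equality.

Put $\rho:=W_6/W_5=\tilde\delta^2/y'$. Then (10) gives $1+\rho\ge u+o(\delta)$, with equality if $y'<1$. If $y'=1$, then $\rho=O(\delta^2)$. Since $\rho>0$, in both cases

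$$\rho=\max(u-1,0)+o(\delta).$$

The output is the product of $(\mathsf N,\mathsf F)_{r'}$ and two fresh clock registers, with value $\rho(1+O(\delta^5))$. Finally, $\delta^2/2\le\rho=O(1)$ implies $y'\ge\delta^3$ and $y=(W_5+W_6)\rho/(1+\rho)\ge\delta^5$. ∎

Say that a real number $c$ is *represented* if there are two registers whose values have positive finite limits $a,b$ with $c=a-b$.

**Lemma 7 (Arithmetic)**
From representations of $c$ and $c'$, a bounded number of further gates yields:

(i) a *test register* for $c$, whose limit is zero if $c\le0$ and positive if $c>0$;

(ii) a register with limit $c$, if $c>0$;

(iii) representations of $1$, $c+c'$, $-c$, $cc'$ and $e^c$, of $1/c$ if $c\ne0$, and of $\log c$ if $c>0$.

The gates depend only on the operation and not on $c,c'$.

**Proof:** Quotient gates give the constants 1 and 2, and sums, products and quotients of registers with positive finite limits. A quotient gate with masses $1,u$ copies a register, so we can always arrange that the registers read by a gate use disjoint defaults.

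Applying (S) to $a/b$ gives the limit $\max(c,0)/b$, which proves (i). Multiplying by $b$ proves (ii).

For (iii), the numbers $1$, $c+c'$, $-c$ and $cc'$ are represented by

$$(2,1),\qquad(a+a',b+b'),\qquad(b,a),\qquad(aa'+bb',\,ab'+a'b).$$

By (E) we obtain the representation $(1+e^a/e^b,1)$ of $e^c$. If $c\neq0$, apply (ii) to $c^2$ and represent $1/c$ by $(a/c^2,b/c^2)$.

For logarithms, let a register have value $v$ with $1\le v\le\delta^{-1/2}$. The second output of (Q) has value

$$v^\epsilon(1+O(\delta^3))=1+\delta\log v+o(\delta).\qquad(11)$$

Applying (S) and dividing by $\tilde\delta$ gives $\log v+o(1)$. For $c>0$ now use (ii) and $\log c=\log(1+c)-\log(1+1/c)$. ∎

**Proof of Theorem 1**

With one real variable per world, "$p$ satisfies (2) and no other solution has larger entropy" is a first-order formula of the real exponential field. So (3) is a sentence that can be computed from the base and the query. This reduces entailment to $T_{\exp}$, and (MW2) gives the statement about Schanuel's conjecture.

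For the converse, let $P$ be an integer polynomial, $N\ge1$ an integer, and

$$G(\alpha):=P(\alpha_1,\dots,\alpha_n,e^{\alpha_1},\dots,e^{\alpha_n}).$$

We construct a base and a query such that

$$\text{the query is entailed}\iff G\text{ has no zero in }[-N,N]^n.\qquad(12)$$

Take inputs with tolerances $\epsilon_1,\dots,\epsilon_{n+1}$. By (8) their registers have values $u_j=\delta_j(1+O(\delta^5))$. For $j\le n$ use a quotient gate with masses $\tilde\delta+u_j$ and $\tilde\delta+2u_j$. Its hypothesis holds whatever the size of $\delta_j/\delta$, and its output is

$$\tau_j=\frac{\delta+2\delta_j}{\delta+\delta_j}+o(1).$$

In its verifying class, the world belonging to the term $\tilde\delta$ falsifies no input. No other gate will read an input, so the base is orderly.

Consider a sequence along which each $\tau_j$ converges. The limits lie in $[1,2]$, and we put $\alpha_j:=N(2\lim\tau_j-3)\in[-N,N]$. Lemma 7 gives a test register for $G(\alpha)^2$, using gates that do not depend on the sequence. Let $u$ be its value. Give the query layer the masses $u$ and $u_{n+1}$, so that

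$$p_\epsilon(D\mid B)=u/(u+u_{n+1}).$$

Suppose $G$ has no zero in the box. Every sequence of tolerance vectors tending to zero has a subsequence along which all $\tau_j$ converge. Along it $u$ has a positive limit and $u_{n+1}\to0$. Hence (3) holds.

Suppose $G(\alpha)=0$ for some $\alpha$ in the box. Fix any $\delta_{n+1}\le\delta^*$. Let $\delta,\delta_1,\dots,\delta_n$ tend to zero so that the ratios $\delta_j/\delta$ converge in $[0,\infty]$ to the values corresponding to $\alpha$. Then $u\to0$, and so $p_\epsilon(D\mid B)\to0$. As $\delta_{n+1}$ can be arbitrarily small, (3) fails. This proves (12).

Every existential sentence can be effectively written as $\exists\alpha\;G(\alpha)=0$. One introduces variables for subterms, removes inequalities with auxiliary variables, and combines equations by products and sums of squares. By trying $N=1,2,\dots$ in (12), an oracle for entailment lets us enumerate the true existential sentences. By (MW1) it lets us enumerate $T_{\exp}$. Since each sentence or its negation belongs to $T_{\exp}$, we can decide $T_{\exp}$. ∎

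For the counting bounds we use *averaging programs*. Such a program is a list of Boolean circuits $\Phi_1,\dots,\Phi_L$, where $\Phi_i$ reads bits $z_1,\dots,z_{i-1}$ and $N$ further bits. For $\rho\in[0,1]^L$, let $h_i(\rho)$ be the probability that $\Phi_i=1$ when all bits are independent, $z_j$ has mean $\rho_j$, and the further bits are fair. The *values* of the program are defined recursively by $\pi_i=h_i(\pi)$.

We have $|h_i(\rho)-h_i(\pi)|\le\sum_{j<i}|\rho_j-\pi_j|$. Therefore

$$|\rho_i-h_i(\rho)|\le\eta\ \text{ for all }i\quad\Longrightarrow\quad|\rho_L-\pi_L|\le2^L\eta.\qquad(13)$$

**Lemma 8 (Averaging programs)**
For each language in $\mathrm P^{\#\mathrm P}$, an input can be mapped in polynomial time to an averaging program such that $N\ge L+10$, all $h_i$ take values in $[2^{-N},1-2^{-N}]$, and $\pi_L$ is within $0.005$ of the membership bit.

**Proof:** As $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$, the membership bit is the last of polynomially many bits $b_1,\dots,b_m$ of the following form. Each $b_i$ is the strict majority value of a circuit $\Psi_i(b_1,\dots,b_{i-1},\cdot)$ on $n\ge1$ bits, and the circuits are computable in polynomial time.

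Put $\eta:=2^{-n}/(200m)$. Suppose that for each $j<i$ some value of the program is within $\eta$ of $b_j$. Applying $\Psi_i$ to the corresponding bits gives a value on the correct side of $1/2$, at distance at least $2^{-n-1}$ from it.

Now use the standard majority amplification. Listing a circuit three times and taking the majority of the three bits maps its value $\pi$ to $3\pi^2-2\pi^3$. After $O(n+\log m)$ rounds the value is within $\eta$ of $b_i$. The final error is at most $1/400$.

Add unused fair bits until $N\ge L+10$. Force each circuit to output 0 if its fair bits are all 0, and 1 if they are all 1. This gives the required range and changes each $h_i$ by at most $2^{-N}$. By (13) it changes $\pi_L$ by at most $2^{-10}$. ∎

**Proof of Theorem 2**

No inputs are used, so all bases are orderly and have one tolerance.

(a) Take the program of Lemma 8. Suppose that for $j<i$ we have registers with limits $\pi_j/(1-\pi_j)$. Use a quotient gate that reads them and has the classes $\Phi_i=0$ and $\Phi_i=1$. Its auxiliary bits are the $N$ fair bits and the values of the internal nodes of $\Phi_i$. The latter are uniquely determined, and they allow the classes to be described by short formulas.

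Both masses have positive finite limits, and their quotient tends to $\pi_i/(1-\pi_i)$. At the end apply (S) to the inverse of the last register. The output $u$ tends to zero if and only if $\pi_L\ge1/2$. By (7), the query with masses $1,u$ is entailed exactly for members of the language.

(b) Apply Lemma 7 to each instruction, and use the query with masses $1,u$, where $u$ is the value of the test register for $c$. If $0<c<1$, use instead registers with limits $c$ and $1-c$ as masses.

(c) The register $(\mathsf V,\mathsf N)$ of a clock has value $\delta^{-\epsilon}(1+O(\delta^5))=1+\delta\log(1/\delta)+o(\delta)$. Applying (S) and dividing by $\tilde\delta$ gives $\log(1/\delta)+o(1)$. Applying the construction (11) another $m-1$ times gives $u\sim\log^{(m)}(1/\epsilon)$. Use the query with masses $1,u$. ∎

**Proof of Theorem 3**

(a) *Support.* The cone in step I is defined by inequalities of polynomial bit length, and an NP oracle finds a violated one. A relative interior point can therefore be found in polynomial time [Grötschel et al. 88, ch. 6].

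By Farkas' lemma, a world has probability zero in all solutions of (1) exactly if $a'\cdot f(\xi)>0$ for some $a'$ in the cone. Hence $S$ is empty if (1) is infeasible, and is the support of $p^*$ otherwise. Step II needs a basis of the span of $f(S)$, which NP queries provide. If $d=0$, then $p^*$ is uniform on $S$ and only step V remains.

*Size of the solution.* A strictly positive combination of the $f(\xi)$, $\xi\in S$, vanishes. So 0 is an interior point of their convex hull. The facets have polynomial bit length, and the hull therefore contains a ball around 0 of radius $\gamma=2^{-\mathrm{poly}}$.

Thus $Z_S$ is strictly convex with $Z_S(\lambda)\ge e^{\gamma|\lambda|}$. Its minimizer $\lambda^0$ satisfies $|\lambda^0|\le k/\gamma$, and $p^*(\xi)$ is proportional to $e^{\lambda^0\cdot f(\xi)}$ on $S$.

Let $\lambda^i$ minimize $Z_S$ on $A_i$. It also minimizes $Z_{S_i}$ there. We show inductively that $|\lambda^i-\lambda^0|\le1$.

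*Cost of a round.* For each set $U$ that occurs, $\log Z_U(\lambda)$ can be evaluated to polynomially many bits. One finds the largest exponent by NP queries, factors it out, and sums the rounded terms by a $\#\mathrm P$ query. This function is convex with Lipschitz constant $\max|f|$, and $\lambda^i$ lies in a known ball of radius $2^{\mathrm{poly}}$. The ellipsoid method therefore performs step III in time polynomial in the input length and $\log(1/\eta)$ [Grötschel et al. 88, ch. 4]. Step IV needs only NP queries.

*Error in $c_{i+1}$.* Put $\Delta(\xi):=(\tilde\lambda-\lambda^i)\cdot f(\xi)$ and $\varphi(t):=1-(1+t)e^{-t}$. Then $\varphi(t)\ge\min(t^2,1)/6$. The gradient of $Z_{S_i}$ at $\lambda^i$ is orthogonal to $\tilde\lambda-\lambda^i$, so

$$\sum_{\xi\in S_i}e^{\tilde\lambda\cdot f(\xi)}\varphi(\Delta(\xi))=Z_{S_i}(\tilde\lambda)-Z_{S_i}(\lambda^i)\le\eta\,Z_{S_i}(\tilde\lambda).$$

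The world $\xi_{i+1}$ contributes at least the fraction $2^{-k}$ of $Z_{S_i}(\tilde\lambda)$. For $\eta<2^{-k}/6$ it follows that

$$|c_{i+1}-\lambda^i\cdot f(\xi_{i+1})|\le\eta':=\eta+\sqrt{6\cdot2^k\eta}.\qquad(14)$$

*Propagation of the error.* Let $\lambda(c)$ minimize $Z_S$ on $A_i$ subject to $\lambda\cdot f(\xi_{i+1})=c$. This curve passes through $\lambda^i$ and $\lambda^{i+1}$. It is differentiable because the Hessian of $Z_S$ is positive definite. Differentiating the optimality conditions shows that $v=\lambda'(c)$ minimizes

$$\sum_{\xi\in S}e^{\lambda(c)\cdot f(\xi)}(v\cdot f(\xi))^2$$

subject to $v\cdot f(\xi_j)=0$ for $j\le i$ and $v\cdot f(\xi_{i+1})=1$.

The solution of a weighted least squares problem of full column rank is a convex combination of the solutions of its nonsingular square subsystems [Ben-Tal & Teboulle 90]. Apply this on the affine space defined by the constraints. Each of these solutions satisfies the constraints and $d-i-1$ further independent equations $v\cdot f(\xi)=0$. By Cramer's rule it has norm at most $K=2^{\mathrm{poly}}$, independently of the weights.

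With (14) we obtain $|\lambda^{i+1}-\lambda^i|\le K\eta'$. Choose $\eta$, with polynomially many bits, so that $dK\eta'\max|f|\le2^{-N-2}$. This completes the induction. At $\lambda^d$ every exponent has error at most $2^{-N-2}$. Evaluating the difference in step V to within $2^{-N-1}$ proves (a).

(b) Take the program of Lemma 8 and put $M:=(N+2)(L+1)$. Here the layers are separated by their sizes. For $i=1,\dots,L+1$, layer $i$ consists of all strings made of $z_1,\dots,z_{i-1}$, $N$ further bits and $(L+1-i)M$ padding bits. For $j\le L$ define:

- $F_j$: the worlds of layer $j$ with $\Phi_j=0$, and the later worlds with $z_j=1$;
- $V_j$: the worlds of layer $j$ with $\Phi_j=1$, and the later worlds with $z_j=0$.

The rules are $p(V_j\mid F_j\vee V_j)=1/2$.

For $\rho$ in the box $[2^{-N-1},1-2^{-N-1}]^L$ put

$$y_j:=\sqrt{\rho_j/(1-\rho_j)},\qquad\sigma_j:=y_j+1/y_j.$$

Then $2\le\sigma_j\le2^{N+1}$ and $y_j/\sigma_j=\rho_j$. Weight each world by the product of the factors $y_j$ on $F_j$ and $1/y_j$ on $V_j$. After division by $2^{N+(L+1-i)M}\prod_{j<i}\sigma_j$, rule $i$ reads

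$$y_i(1-h_i(\rho))-h_i(\rho)/y_i+\ell_i(\rho)=0.$$

The continuous function $\ell_i$ is the contribution of the later layers, and $|\ell_i|\le L\,2^{(N+1)L-M}\le2^{-N-1}$. Dividing by $\sigma_i$ gives

$$\rho_i=h_i(\rho)-\ell_i(\rho)/\sigma_i.\qquad(15)$$

The right side maps the box into itself, so (15) has a solution $\rho$ by Brouwer's theorem. The corresponding distribution $q$ satisfies all rules, and $\log q$ is a constant plus a linear combination of the constraint functions. For every feasible $p$ the entropy $H$ therefore satisfies

$$H(p)\le-\sum_\xi p(\xi)\log q(\xi)=H(q).$$

Thus $q=p^*$.

Let $B$ be layer $L+1$ and let $D$ be $z_L=1$. Then $p^*(B)>0$ and $p^*(D\mid B)=\rho_L$. By (13) and Lemma 8, this differs from the membership bit by at most $0.005+2^{-11}<0.01$.

Finally, encode the worlds by binary variables. Take circuits of fan-in two that recognize the valid encodings and the sets $F_j,V_j$, and add one variable for each node. Require the node equations and validity with probability 1. The assignments that remain correspond bijectively to the worlds above, and every rule now involves at most three variables. ∎
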